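# Inter-Event Times of Optimal Order for Polynomial Tracking Control of Unicycle Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how seldom a controller needs to communicate with a unicycle robot when each packet carries polynomial inputs of degree $p$. The reference is known in advance, and its inputs are bounded and $L$-Lipschitz. Without disturbances, for small $\epsilon$ and $p+1\le 1/\epsilon$, we achieve ultimate tracking error $\epsilon$ with bounded inputs and with inter-event times at least a constant multiple of $(p+1)\sqrt\epsilon$. The constant is independent of $p$ and of the initial pose, and the reference may stop or reverse. We show that no controller can guarantee more than $(p+1)\sqrt{8\epsilon/L}$. If the reference speed is bounded away from zero, then, as $\epsilon\to0$, this limit is attained for $p=0$ and attained within 2% for $p=1$. The attainable fraction of it tends to $2/\pi$ when we then let $p\to\infty$.

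## I. INTRODUCTION

### A. Motivation

A network packet usually has room for more than one value of the control input. Harini, Rajan, Amrutur and Tallapragada [1] exploit this through event-triggered polynomial control (ETPC). Their controller simulates a continuous-time tracking law for a unicycle, fits polynomials to the resulting signal, and transmits the coefficients. Their main theorem gives uniform ultimate (UU) boundedness of the tracking error and a positive lower bound on the inter-event times (IETs), for references with a minimum speed.

That bound depends on the initial error, is at best of order $\epsilon$ for accuracy $\epsilon$ (Remark 8), and is not shown to improve with the degree. It is therefore natural to ask how long the IETs can be for a given accuracy and degree.

### B. Literature Review

Event-triggered tracking with zero-order hold (ZOH) is studied in [2] for nonlinear systems and in [3], [4] for unicycles. Reference [4] also handles input saturation. Sampled-data unicycle tracking is treated in [5]. Reference [6] extends the approach of [1] to time-invariant nonlinear systems with disturbances, again with an IET bound that depends on the initial state. The recent paper [7] corrects an event-triggered funnel controller for fully actuated systems by a filtered integral of the hold error. To our knowledge, these works neither determine the best possible IET nor prove a gain from the polynomial degree.

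We borrow several ideas. The simulate-and-fit architecture is that of [1]. Matching integrals of an input to approximate its trajectory appears in [8], [9]. Cascade design for unicycle tracking [10] and triggering after a waiting time [11] are standard. Oscillatory inputs for following arbitrary references are developed, without communication constraints, in [12], [13].

On the approximation side, we use Kilgore's form [14] of the Gopengauz–Telyakovskii theorem, and Favard's kernel [15, Ch. 7]. The constant $\pi^2/8$ for unconstrained polynomial approximation is classical [16], as is the use of Euler splines in lower bounds [17]. We show that this constant survives the endpoint and mean constraints that control the lateral drift of the robot.

### C. Contributions

We keep the plant and the packet format of [1] and redesign the controller. For known references with bounded, Lipschitz inputs, the results are as follows.

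- Under the minimum-speed assumption of [1], we give an IET bound independent of the initial error, an ultimate bound with an explicit leading term, bounded inputs, and robustness to small disturbances (Theorem 4).
- Without disturbances, we remove the minimum-speed assumption and impose no excitation condition in its place (Theorem 5).
- We prove a converse for all piecewise polynomial inputs and all event times (Theorem 6).
- Without disturbances, for small $\epsilon$ and $p+1\le1/\epsilon$, the best guaranteed IET is thus of order $(p+1)\sqrt\epsilon$. With a minimum speed, we find its leading constant as $\epsilon\to0$ for $p=0$ and in the limit of large $p$ (Corollary 7), and to within 2% for $p=1$ (Section V).

### D. Notation

We identify the plane with $\mathbb C$. The Euclidean norm is $\|\cdot\|$, the least Lipschitz constant of $f$ is $\operatorname{Lip}(f)$, and $a_+:=\max\{a,0\}$. For real or complex $w$, let $\sigma(w):=w/\sqrt{1+|w|^2}$. This map is 1-Lipschitz, its differential $D\sigma$ is Lipschitz, and $\min\{|w|,1\}/\sqrt2\le|\sigma(w)|\le\min\{|w|,1\}$. The value of the constant $C$ may change from line to line.

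## II. PROBLEM SETUP

This section describes the model and the quantity to be optimized.

### A. System Dynamics

The robot has pose $g=(z,\theta)\in\mathbb C\times\mathbb R$ and input $u=(v,\omega)$. The robot and the reference obey

$$\dot z=ve^{i\theta}+d_1,\quad \dot\theta=\omega+d_2,\qquad \dot z_r=v_re^{i\theta_r},\quad\dot\theta_r=\omega_r. \tag{1}$$

The disturbance is measurable, with $\|(d_1,d_2)\|\le D$. The setting of [1] is $D=0$. Let $\zeta:=z_r-z$ and $\theta_e:=\theta_r-\theta$. The tracking error in the robot frame is $X=(\zeta e^{-i\theta},\theta_e)$, so $\|X\|=\|g_r-g\|$.

The controller measures $g$ and knows the reference in advance. We fix $L>0$ and $0<c<M$, and consider two assumptions on $u_r=(v_r,\omega_r)$.

**(A1)** $\|u_r(t)\|\le M$ for all $t\ge0$, and $\operatorname{Lip}(u_r)\le L$.

**(A2)** $|v_r(t)|\ge c$ for all $t\ge 0$.

The standing assumption of [1] implies both, with suitable constants.

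An *input of degree $p$* is a polynomial of degree at most $p$ on each interval $[t_k,t_{k+1})$. The event times $0=t_0<t_1<\cdots$ have no finite accumulation point. If there is a last event, the last interval is infinite.

### B. Objective

We want the longest IETs compatible with a given accuracy. For $D=0$, let $h_1(\epsilon,p)$ be the supremum of all $h$ with the following property. For every reference satisfying (A1) and every initial pose, some input of degree $p$ has all IETs at least $h$ and gives $\limsup_{t\to\infty}\|X(t)\|\le\epsilon$.

Define $h_2(\epsilon,p)$ in the same way for references satisfying (A1) and (A2). Clearly $h_1\le h_2$. We also want the controller to keep $\|u-u_r\|$ below a prescribed margin $\mu\in(0,1]$.

## III. DESIGN OF THE ETPC SYSTEM

We first choose the polynomial approximation, then the signal to be approximated, and then the event times.

### A. Polynomial Fit

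Let $\delta>0$. Put $n=p+1$ if $p\ge1$, and let $n\ge2$ be any integer if $p=0$. A *fit* assigns an input $u$ to each Lipschitz signal $\hat u:[0,n\delta]\to\mathbb R^2$. For $p\ge1$, this input is one polynomial of degree at most $p$. For $p=0$, it is constant on each of $n$ cells of length $\delta$. In both cases each packet covers a time $(p+1)\delta$.

Define

$$A(t):=\int_0^t(\hat u-u)\,ds,\qquad B(t):=\int_0^tA\,ds,\qquad \ell:=\operatorname{Lip}(\hat u).$$

For $0<\kappa\le K$, we speak of a *$(\kappa,K)$-fit* if, for every $\hat u$,

$$A(n\delta)=B(n\delta)=0,\qquad \|\dot A\|\le K\ell\delta,\quad \|A\|\le\kappa\ell\delta^2,\quad\|B\|\le K\ell\delta^3. \tag{2}$$

Rescaling time changes $\delta$ without changing $\kappa$ or $K$. The fit in [1] matches $\hat u$ at the start of the interval. Here we match its first two integrals at the end instead.

**Proposition 1.** *(Existence of fits).*

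*(a) For $p=0$ and each $n\ge2$, there is a fit with $\kappa=\frac18+\frac1{12(n-1)}$ and $K=1$.*

*(b) There is an absolute constant $K_0$ such that a $(K_0,K_0)$-fit exists for every $p\ge0$.*

*(c) For $p\ge7$, there is a fit with $\kappa=\pi^2/32+O(p^{-1/2})$ and a finite $K$ depending only on $p$.*

*Proof.* (a) Take $\delta=1$. Let $\bar u_j$ be the mean of $\hat u$ on $[j,j+1]$, and let $A_0$ be the function $A$ associated with the input $(\bar u_j)$. With $G(x,s):=\min\{x,s\}-xs$ on $[0,1]^2$,

$$A_0(j+x)=-\int_0^1G(x,s)\hat u'(j+s)\,ds,\qquad m_j:=\int_j^{j+1}A_0=-\int_0^1\frac{s(1-s)}2\hat u'(j+s)\,ds.$$

In particular, $\|m_j\|\le\ell/12$. Let $S$ be continuous and affine on each cell, with $S(0)=S(n)=0$ and

$$S(j)=\frac{m_{j-1}+m_j}2+b\quad(0<j<n),\qquad b:=\frac{m_0+m_{n-1}}{2(n-1)}.$$

Set $u=\bar u_j+S(j+1)-S(j)$ on cell $j$. Then $A=A_0-S$, so $A(n)=0$ and $B(n)=\sum m_j-\sum S(j)=0$. Since $\|S\|\le\ell/6$, we have $\|\dot A\|\le\ell/2+\ell/3\le\ell$.

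On cell $j$, write $S(j+x)=\lambda m_j/2+S_1$. Here $\lambda=x$ on the first cell, $\lambda=1-x$ on the last, and $\lambda=1$ on the others. Then $\|S_1\|\le\lambda\ell/24+\ell/(12(n-1))$, and so

$$\|A(j+x)\|\le\ell\left[\int_0^1\Big|G(x,s)-\lambda\frac{s(1-s)}4\Big|\,ds+\frac\lambda{24}\right]+\frac{\ell}{12(n-1)}.$$

The bracket is convex in $\lambda\in[0,1]$. At $\lambda=0$ it equals $x(1-x)/2\le1/8$. At $\lambda=1$ it equals

$$\frac{x(1-x)}2+2\int_0^1\Big(\frac{s(1-s)}4-G(x,s)\Big)_+ds .$$

The last integral vanishes for $x\in[1/4,3/4]$. For $x\le1/4$, the whole expression is

$$\frac{x(1-x)}2+\frac{(1-4x)^3}{12}\le\frac x2+\frac{1-4x}{12}\le\frac18,$$

and the case $x\ge3/4$ is symmetric. This gives the stated $\kappa$.

Finally, $B(j)=(m_0+m_{j-1})/2-(j-1)b-S(j)/2$ for $1\le j\le n$. Thus $\|B(j)\|\le\ell/4$, and $\|B\|\le\ell/4+\kappa\ell\le\ell$.

(b) The case $p=0$ follows from (a). For $p\in\{1,2\}$, take the least-squares projection. Its residual is orthogonal to $1$ and $t$, which gives the equalities in (2). It reproduces constants and is bounded in the supremum norm, which gives the inequalities.

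For $p\ge3$, work on $[-1,1]$, so that $\delta=2/n$. Kilgore's theorem [14] states that, for $F\in C^2[-1,1]$ and $N>4$, some polynomial $Q$ of degree at most $N$ satisfies

$$|F^{(j)}(x)-Q^{(j)}(x)|\le C\Big(\frac{\sqrt{1-x^2}}N\Big)^{2-j}E_{N-2}(F''),\qquad j=0,1,2.$$

Here $C$ is absolute and $E_m$ is the error of best uniform approximation by polynomials of degree at most $m$. Jackson's theorem gives $E_m(f)\le C\operatorname{Lip}(f)/(m+1)$.

Apply these componentwise with $F''=\hat u$ and $N=p+2$, and set $u=Q''$. Both $F-Q$ and its derivative vanish at $\pm1$. Hence $B=F-Q$, and (2) follows.

(c) Again work on $[-1,1]$. Put $E:=\pi^2/(8n^2)=(\pi^2/32)\delta^2$, and write $(f*h)(\psi):=\frac1\pi\int_{-\pi}^\pi f(s)h(\psi-s)\,ds$.

Let $\mathcal B(s):=\sum_{k\ge1}k^{-2}\cos ks$. Let $\mathcal T$ be the even trigonometric polynomial of degree at most $n-1$ that interpolates $\mathcal B$ at the zeros of $\cos ns$. Favard's classical result [15, Ch. 7] is that $\mathcal R:=\mathcal B-\mathcal T$ satisfies

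$$\mathcal R(s)\cos ns\ge0,\qquad \frac1\pi\int_{-\pi}^\pi|\mathcal R|=E.$$

We need two more properties of $\mathcal R$:

$$\frac1\pi\int_{-\pi}^\pi\mathcal R=\frac E3,\qquad\int_{-\pi}^\pi|s\,\mathcal R(s)|\,ds=O(n^{-5/2}). \tag{3}$$

At the interpolation nodes, $\cos((2mn\pm k)s)=(-1)^m\cos ks$. Hence the constant term of $\mathcal T$ is $\sum_{m\ge1}(-1)^m(2mn)^{-2}=-E/6$, which proves the first property. Likewise, the coefficient of $\cos(n-1)s$ in $\mathcal T$ is

$$\sum_{m\ge0}(-1)^m\big[((2m+1)n-1)^{-2}-((2m+1)n+1)^{-2}\big]=O(n^{-3}).$$

The cosine coefficients of $\mathcal B(s)(1-\cos s)$ are $O(k^{-4})$. Therefore those of $\mathcal R(s)(1-\cos s)$ are $O(n^{-3})$ at $k=n$ and $O(k^{-4})$ for $k>n$. Integrate against

$$\operatorname{sign}\cos ns=\frac4\pi\sum_{m\ge0}\frac{(-1)^m}{2m+1}\cos((2m+1)ns).$$

This yields $\int|\mathcal R|(1-\cos s)\,ds=O(n^{-3})$. Since $s^2\le\frac{\pi^2}{2}(1-\cos s)$, the Cauchy–Schwarz inequality gives the second property.

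The fit will be linear and will reproduce constants, so assume $\hat u(0)=0$ and $\ell\le1$. Let $f'=\hat u$ and $Y(\psi):=f(\cos\psi)$. Then $Y''=Y_1+Y_2$, where

$$Y_1:=\sin^2\psi\,\hat u'(\cos\psi),\qquad Y_2:=-\cos\psi\,\hat u(\cos\psi).$$

Also $Y=\bar Y-\mathcal B*Y''$, where $\bar Y$ is the mean of $Y$. The function $Y_2$ is 2-Lipschitz. By Parseval and Cauchy–Schwarz, $\mathcal B*Y_2$ differs uniformly by $O(n^{-5/2})$ from its Fourier sum $Z$ of order $n$.

The even trigonometric polynomial $\bar Y-\mathcal T*Y_1-Z$ equals $Q_0(\cos\psi)$ for a polynomial $Q_0$ of degree at most $n$. The residual $A_0:=f-Q_0$ satisfies

$$A_0(\cos\psi)=-(\mathcal R*Y_1)(\psi)+O(n^{-5/2}).$$

Now use $\|Y_1\|\le\sin^2\psi$, the fact that $\sin^2$ and $|\sin|$ are 1-Lipschitz, and (3). We obtain

$$\|A_0(x)\|\le E(1-x^2)+O(n^{-5/2}),\qquad (\mathcal R*|\sin|)(\psi)=\frac E3|\sin\psi|+O(n^{-5/2}).$$

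As $\mathcal R$ is even, it follows that

$$\Big\|\int_{-1}^1A_0\Big\|=\frac12\Big\|\int_{-\pi}^\pi Y_1\,(\mathcal R*|\sin|)\Big\|+O(n^{-5/2})\le\frac E6\int_{-\pi}^\pi|\sin|^3+O(n^{-5/2})=\frac{4E}9+O(n^{-5/2}).$$

Let $Q_1$ be the affine interpolant of $A_0$ at $\pm1$. It is $O(n^{-5/2})$. Define

$$A:=A_0-Q_1-b\,x^2(1-x^6),\qquad b:=\frac94\int_{-1}^1(A_0-Q_1).$$

Since $\int_{-1}^1x^2(1-x^6)\,dx=4/9$, we have $A(\pm1)=0$ and $\int_{-1}^1A=0$. Moreover $\|b\|\le E+O(n^{-5/2})$, so

$$\|A(x)\|\le E(1-x^2)+Ex^2+O(n^{-5/2})=E+O(n^{-5/2}).$$

Set $u:=(f-A)'$. For $n\ge8$, this is a polynomial of degree at most $n-1=p$. The bound on $A$ bounds $B$. It also bounds $u$, because all norms on polynomials of a fixed degree are equivalent. Thus $K$ is finite. ∎

### B. Control Law

Suppose (A1) and (A2) hold. Then $\varsigma:=\operatorname{sign}v_r$ is constant. Put $\gamma:=\mu/(16M+2)\le1/2$ and

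$$q:=1+\gamma\varsigma\,\sigma(\zeta)e^{-i\theta_r},\qquad \varphi:=\theta_e+\arg q .$$

We use the principal argument, noting that $|q-1|\le1/2$. The continuous-time feedback is

$$\hat v:=v_r|q|,\qquad\hat\omega:=\omega_r+\operatorname{Im}(q_1/q)+\gamma\sigma(\varphi), \tag{4}$$

where

$$q_1:=\gamma\varsigma e^{-i\theta_r}\big(D\sigma(\zeta)[\nu]-i\omega_r\sigma(\zeta)\big),\qquad\nu:=v_re^{i\theta_r}-\hat ve^{i\theta}.$$

Along the undisturbed closed loop, $\dot\zeta=\nu$ and $\dot q=q_1$. The feedback is bounded, continuous in $t$ and Lipschitz in $g$, so solutions exist for all time.

Let $T:=n\delta$. At each *planning time* $s_k$, with $s_0=0$, the controller simulates the undisturbed model under (4) on $[s_k,s_k+T]$, starting from the measured pose. It then transmits a $(\kappa,K)$-fit of the simulated input $\hat u$. This takes one packet if $p\ge1$, and $n$ packets at intervals $\delta$ if $p=0$.

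### C. Event-Triggering Rule

After time $s_k+T$, the actuator continues to evaluate the last polynomial it received. Define

$$V(g,t):=|\zeta|+(1+5M/\gamma)|\varphi|,$$

and let

$$s_{k+1}:=\inf\{t\ge s_k+T:\ V(g(t),t)\ge\delta^3\ \text{ or }\ \|u(t)-u_r(t)\|\ge\mu\}. \tag{5}$$

We call the resulting closed loop $\mathscr S_2$. The controller does not need to know $D$.

### D. References Without a Minimum Speed

Under (A1) alone, we generate lateral motion by a small oscillation and use a periodic schedule. Take the fit of Proposition 1(b), with $n=2$ if $p=0$. The parameters $\Gamma,N\ge1$ will be chosen in the proof of Theorem 5.

Let $T$ now be the least multiple of $n\delta$ that is at least $2\pi N\delta$. Put

$$s_k:=kT,\qquad r:=\frac{T}{2\pi\lfloor T/(2\pi N\delta)\rfloor}\in[N\delta,2N\delta],\qquad\rho:=\Gamma^2r^3T .$$

At $s_k$, compute $F:=\zeta(s_k)/\max\{\rho,|\zeta(s_k)|\}$. Let $w$ be the point of $[-\mu/2,\mu/2]$ nearest to $\theta_e(s_k)/T$. With $\tau:=(t-s_k)/r$, $f:=Fe^{-i\theta_r(t)}$ and $P(\tau):=\cos2\tau-\cos\tau$, define

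$$\hat v:=v_r+\Gamma^2r^3\operatorname{Re}f+2\Gamma rP'(\tau)\operatorname{Im}f,\qquad\hat\omega:=\omega_r+w+\Gamma r\cos\tau. \tag{6}$$

The fit is applied to (6) on consecutive subintervals of length $n\delta$. The resulting input satisfies the inequalities in (2) on the whole horizon, and $A$ and $B$ vanish at its end. We call this closed loop $\mathscr S_1$.

## IV. ANALYSIS OF THE ETPC SYSTEM

We begin with two lemmas. The first concerns the simulated motion, and the second the effect of the fit.

**Lemma 2.** *Let (A1) and (A2) hold. Then $V$ is $C$-Lipschitz in $g$ and $\|X\|/2\le V\le C\|X\|$. Consider a solution $\hat g$ of the undisturbed model under (4), starting at time $s$. Put $V_s:=V(\hat g(s),s)$ and $m:=\min\{V_s,1\}$. Then, on $[s,\infty)$,*

$$V(\hat g(t),t)\le V_s-(1-e^{-\lambda(t-s)})m,\qquad\|\hat u-u_r\|\le\mu/2,\qquad\operatorname{Lip}(\hat u)\le L+Cm .$$

*The constants $C$ and $\lambda\in(0,1]$ depend only on $M,L,c,\mu$.*

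*Proof.* The argument function is Lipschitz on the disc $|q-1|\le1/2$, and $|\arg q|\le\frac\pi2|q-1|\le|\zeta|$. This proves the first two claims.

Since $\hat ve^{i\theta}=v_rqe^{i\theta_r}e^{-i\varphi}$, the closed loop is

$$\dot\zeta=\nu=-\gamma|v_r|\sigma(\zeta)+v_rqe^{i\theta_r}(1-e^{-i\varphi}),\qquad\dot\varphi=-\gamma\sigma(\varphi). \tag{7}$$

The last term of $\nu$ has modulus at most $\frac32M\min\{|\varphi|,2\}\le5M\sigma(|\varphi|)$. Hence, almost everywhere,

$$\dot V\le-\gamma c\,\sigma(|\zeta|)-\gamma\sigma(|\varphi|)\le-\lambda\min\{V,1\}$$

for a suitable $\lambda$. The function $y:=V-V_s+m$ satisfies $y\le\min\{V,1\}$, and so $\dot y\le-\lambda y$. This is the decay estimate.

Next, $|\nu|\le5M/2$, $|q_1|\le7\gamma M/2$ and $|q|\ge1/2$. Therefore $\|\hat u-u_r\|\le\gamma M+7\gamma M+\gamma=\mu/2$.

For the last claim, use the submultiplicative norm $|f|_*:=\sup|f|+\operatorname{Lip}(f)$ on functions of time. Since $V\le V_s$, the functions $\sigma(\zeta)$, $\sigma(\varphi)$, $q-1$ and $1-e^{-i\varphi}$ are uniformly $O(m)$. By (7), so are their derivatives. Their $*$-norms are thus $O(m)$. The $*$-norms of $v_r$, $\omega_r$, $e^{\pm i\theta_r}$, $q$, $1/q$ and $D\sigma(\zeta)$ are $O(1)$. It follows in turn that $|\nu|_*$, $|q_1|_*$ and $|\hat u-u_r|_*$ are $O(m)$. ∎

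**Lemma 3.** *Let $\delta\le1$ and $T>0$. Let $\hat u$ satisfy $\|\hat u\|\le\hat M$ and $\ell:=\operatorname{Lip}(\hat u)\le\hat L$ on $[0,T]$. Suppose $u$ satisfies the inequalities in (2), with $A(T)=B(T)=0$. Let $\hat g$ be the undisturbed motion under $\hat u$, and let $g$ be the motion (1) under $u$ from the same pose. With $\Delta:=\delta^3+(1+T)D$,*

$$\sup_{[0,T]}\|g-\hat g\|\le\kappa\ell\delta^2+C(1+T)\Delta,\qquad\|g(T)-\hat g(T)\|\le CT\Delta,$$

*where $C$ depends only on $\hat M,\hat L,K$. If $D=0$, then $\theta(T)=\hat\theta(T)$.*

*Proof.* First let $D=0$. Write $A=(a,\alpha)$ and $B=(b,\beta)$. Then $\hat\theta-\theta=\alpha$ and $v=\hat v-\dot a$. Define

$$m:=\hat v\beta-\hat\omega b,\qquad W:=\hat z-z-(a+im)e^{i\hat\theta}.$$

We have $\dot m=\hat v\alpha-\hat\omega a+\hat v'\beta-\hat\omega'b$. Hence, almost everywhere,

$$\begin{aligned}\dot We^{-i\hat\theta}&=(\hat v-\dot a)(1-e^{-i\alpha})-i\dot m-i\hat\omega(a+im)\\&=\hat v(1-e^{-i\alpha}-i\alpha)-\dot a(1-e^{-i\alpha})-i(\hat v'\beta-\hat\omega'b)+\hat\omega m .\end{aligned}$$

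By (2), each of the four terms is $O(\delta^3)$. Thus $|W(t)|\le Ct\delta^3$. Now

$$\hat g-g=(ae^{i\hat\theta},\alpha)+(ime^{i\hat\theta}+W,\,0).$$

The first vector has norm $\|A\|$, and $|m|\le C\delta^3$. Both $A$ and $m$ vanish at $T$. This proves the lemma for $D=0$.

With the same input $u$, a disturbance changes the heading by at most $Dt$. It changes the position by at most $Dt+\sup|v|\,Dt^2/2$. Since $\sup|v|\le\hat M+K\hat L$, the general case follows. ∎

We can now state the main theorem.

**Theorem 4.** *(Global IET bound and UU boundedness). Consider $\mathscr S_2$ with a $(\kappa,K)$-fit. Let (A1) and (A2) hold, and put $\Delta:=\delta^3+(1+T)D$. There are $c_0,C>0$, depending only on $M,L,c,\mu,K$, such that the following hold for every initial pose whenever $(1+T)\Delta\le c_0$.*

- *Every IET is at least $(p+1)\delta$.*
- *For all $t\ge0$, we have $\|u(t)-u_r(t)\|\le\mu$ and $\|X(t)\|\le C(\|X(0)\|+\delta^2+(1+T)\Delta)$.*
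- *For all $t\ge C(1+T)(\|X(0)\|+\ln(1/\delta))$,*

$$\|X(t)\|\le\kappa L\delta^2+C(1+T)\Delta. \tag{8}$$

*Proof.* The first statement holds by construction.

By Lemma 2, every simulated input is bounded by $M+1$ and has Lipschitz constant at most $L+C$. So Lemma 3 applies with fixed constants. On each horizon $[s_k,s_k+T]$, we have $\|u-u_r\|\le\mu/2+C\delta\le\mu$, provided $c_0$ is small. On $[s_k+T,s_{k+1})$, rule (5) enforces the same bound. We also take $c_0$ small enough that $\ln(1/\delta)\ge1$.

Put $V_k:=V(g(s_k),s_k)$ and $V_k^+:=V(g(s_k+T),s_k+T)$. Let $\bar a:=1-e^{-\lambda T}$, and note that $\bar a\ge\lambda T/(1+T)$. Lemmas 2 and 3 give

$$V_k^+\le V_k-\bar a\min\{V_k,1\}+CT\Delta\le V_k-\bar a\min\{V_k,1\}+\frac{\bar a\varrho}2. \tag{9}$$

Here $\varrho:=C_1(1+T)\Delta$, with $C_1:=\max\{1,2C/\lambda\}$. Thus $\varrho\ge\delta^3$, and we choose $c_0$ so that $\varrho\le1$. From (9),

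$$V_k\le\varrho\ \Rightarrow\ V_k^+\le\varrho,\qquad V_k>\varrho\ \Rightarrow\ V_k^+\le V_k-\frac{\bar a}2\min\{V_k,1\}.$$

By (5), either $s_{k+1}=s_k+T$, or $V\le\delta^3$ throughout the waiting period from $s_k+T$ to $s_{k+1}$. Hence $V_k\le\max\{V_0,\varrho\}$ for all $k$. Moreover, once $V_k^+\le\varrho$, all later $V_j$ are at most $\varrho$.

Until that happens there is no waiting. The number of horizons needed is at most $3+(2/\bar a)(V_0+\ln(1/\varrho))$. Since $T/\bar a\le(1+T)/\lambda$ and $\ln(1/\varrho)\le3\ln(1/\delta)$, they take at most the time stated in the theorem.

On the $k$th horizon, the simulated tracking error is at most $2V_k$. So Lemmas 2 and 3 give

$$\|X\|\le2V_k+\kappa\big(L+C\min\{V_k,1\}\big)\delta^2+C(1+T)\Delta .$$

During a waiting period, $\|X\|\le2\delta^3$. Substituting $V_k\le\max\{V_0,\varrho\}$ proves the second statement. Substituting $V_k\le\varrho$ proves (8). ∎

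In particular, when $D=0$, any prescribed IET $T$ is compatible with any prescribed accuracy. One takes the fit of Proposition 1(b), with $\delta=T/(p+1)$ and $p$ large.

The next result dispenses with (A2).

**Theorem 5.** *(References that may stop or reverse). Let (A1) hold and let $D=0$. There are $\Gamma,N,\delta_0,C$, depending only on $M,L,\mu$, such that $\mathscr S_1$ has the following properties for all $p\ge0$, all $\delta\le\delta_0$ and every initial pose.*

- *Every IET equals $(p+1)\delta$, and $\|u-u_r\|\le\mu$ at all times.*
- *After a time bounded in terms of $\|X(0)\|$, $p$, $\delta$ and $M,L,\mu$,*

$$\|X(t)\|\le C\delta^2\big(1+(p+1)\delta^2\big).$$

*Proof.* We write $C_\Gamma$ for constants that may depend on $\Gamma$ but not on $N$, and we assume $r\le1$. The signal (6) satisfies $\operatorname{Lip}(\hat u)\le C_\Gamma$ and $\|\hat u-u_r\|\le\mu/2+C_\Gamma r$. So the first statement holds for small $\delta_0$, and Lemma 3 applies with constant $C_\Gamma$.

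Each horizon contains a whole number of periods of $\cos\tau$. By Lemma 3, $\theta_e(s_{k+1})=\theta_e(s_k)-wT$. Hence $\theta_e(s_k)=0$ for all $k\ge\lceil2|\theta_e(0)|/(\mu T)\rceil$. Until then the error grows at most linearly, because the inputs are bounded.

On every later horizon, $w=0$ and $\hat\theta-\theta_r=\Gamma r^2\sin\tau$. Let $Y:=\hat z-z_r$ and $H:=e^{i\theta_r}\operatorname{Im}f$. We have $2P'(\tau)\sin\tau=1+\chi(\tau)$, where $\chi:=2\cos3\tau-\cos2\tau-2\cos\tau$. Expanding $\dot Y=e^{i\theta_r}(\hat ve^{i\Gamma r^2\sin\tau}-v_r)$ gives

$$\dot Y=\Gamma^2r^3F+2\Gamma rHP'(\tau)+i\Gamma r^2\dot z_r\sin\tau+i\Gamma^2r^3H\chi(\tau)+O(C_\Gamma r^4). \tag{10}$$

The functions $H$, $\dot H$ and $\dot z_r$ are bounded and Lipschitz, with constants depending only on $M$ and $L$.

Integrate (10) over one period, of length $2\pi r$. If $Z$ is Lipschitz and $\xi$ is one of the zero-mean functions $P,\sin,\chi$, then

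$$\Big|\int Z(t)\xi(\tau)\,dt\Big|\le Cr^2\operatorname{Lip}(Z).$$

Since $P(0)=P(2\pi)=0$, the second term of (10) integrates by parts to $-2\Gamma r^2\int\dot HP\,dt$. So the second and third terms contribute at most $C\Gamma r^4$. The last two contribute at most $C_\Gamma r^5$.

Sum over the $T/(2\pi r)$ periods, and add the error from Lemma 3. Using $\delta\le r/N$, we get

$$|\zeta(s_{k+1})-\zeta(s_k)+\rho F|\le Tr^3\big(C_2\Gamma+C_\Gamma N^{-3}+C_\Gamma r\big),$$

where $C_2$ depends only on $M$ and $L$. Choose first $\Gamma$, then $N$, and then $\delta_0$, so that each term in the parentheses is at most $\Gamma^2/6$. The right side is then at most $\rho/2$. Since $|\zeta(s_k)-\rho F|=(|\zeta(s_k)|-\rho)_+$,

$$|\zeta(s_{k+1})|\le\max\{|\zeta(s_k)|-\rho/2,\ \rho/2\}.$$

Thus $|\zeta(s_k)|\le\rho/2$ after a number of horizons bounded in terms of the stated quantities.

Within a horizon, the complete periods move $Y$ by at most $3\rho/2$. An incomplete period moves it by $O(r^2)$, because $\dot Y=O(r)$. By Lemma 3, eventually

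$$\|X\|\le C\big(\rho+r^2+\delta^2+(1+T)\delta^3\big).$$

The bounds $r\le2N\delta$ and $T\le(p+2+2\pi N)\delta$ complete the proof. ∎

The following converse places no restriction on how the inputs or the event times are chosen. Let $\mathcal N(t)$ be the number of events in $[0,t]$.

**Theorem 6.** *(Limit on the average IET). Let $D=0$, $\eta\in(0,1]$ and $0<\epsilon\le(M^2-c^2)/(4L)$. Put $\bar h:=\sqrt{8(1+\eta)\epsilon/L}$. There is a reference satisfying (A1) and (A2) with the following property. For every $p$, every input of degree $p$ that achieves $\limsup_{t\to\infty}|\theta_e(t)|\le\epsilon$ satisfies*

$$\limsup_{t\to\infty}\frac t{\mathcal N(t)}\le\bar h\,\min\Big\{p+1,\ \frac2\pi(1+\eta)(p+1)+C_\eta\Big\},$$

*where $C_\eta$ depends only on $\eta$.*

*Proof.* Take $v_r\equiv c$ and

$$\theta_r(j\bar h+s):=(-1)^jLs(\bar h-s)/2,\qquad 0\le s\le\bar h,\quad j=0,1,\dots$$

Then $\omega_r$ is an $L$-Lipschitz triangular wave with $\omega_r^2\le4L\epsilon$. So (A1) and (A2) hold.

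At $\xi_j:=(j+\frac12)\bar h$, we have $\theta_r=(-1)^j(1+\eta)\epsilon$. After some time $t_*$, we have $|\theta_e|\le(1+\eta/2)\epsilon$. Hence, after $t_*$,

$$(-1)^j\theta(\xi_j)\ge\eta\epsilon/2,\qquad|\theta|\le4\epsilon. \tag{11}$$

Each interval $(\xi_j,\xi_{j+1})$ after $t_*$ therefore contains a point at which $(-1)^{j+1}\omega>0$. A polynomial of degree at most $p$ has at most $p$ sign changes. So one inter-event interval contains at most $p+1$ of these points. Thus $(p+1)\mathcal N(t)\ge t/\bar h-O(1)$, which is the first bound.

For the second bound, fix an integer $R=R(\eta)\ge1$ with

$$2R-2-\ln(8R/\eta)\ge\frac{2R}{1+\eta}.$$

Consider an interval of length $\Lambda\bar h$ that lies after $t_*$ and has no event in its interior. Put $H:=(\Lambda-1)/2$, and suppose $H>R$. Let $\xi_j$ be a point of the grid nearest to the midpoint of the interval.

On $[-H,H]$, the function $Q(w):=(-1)^j\theta(\xi_j+\bar hw)/\epsilon$ is a polynomial of degree at most $p+1$. By (11), $|Q|\le4$ there and $Q(0)\ge\eta/2$. Also, $Q$ has a zero in $(m,m+1)$ for each integer $m$ with $-R\le m<R$.

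The trigonometric polynomial $Q(H\sin s)$ is bounded by $4$ for real $s$. By the maximum principle, it is bounded by $4e^{(p+1)|\operatorname{Im}s|}$ for complex $s$. For $|w|=R$, integrating the derivative of $\arcsin(w/H)$ along the vertical segment from $\operatorname{Re}w$ gives

$$|\operatorname{Im}\arcsin(w/H)|\le\frac{|\operatorname{Im}w|}{\sqrt{H^2-R^2}}.$$

Jensen's formula on the circle $|w|=R$ now yields

$$2\sum_{m=1}^R\ln\frac Rm\le\ln\frac8\eta+\frac2\pi\,\frac{(p+1)R}{\sqrt{H^2-R^2}}.$$

The left side is at least $2R-2-\ln R$, since $R!\le eR^{R+1/2}e^{-R}$. By the choice of $R$, we get $\sqrt{H^2-R^2}\le(1+\eta)(p+1)/\pi$. Consequently,

$$\Lambda\le\frac2\pi(1+\eta)(p+1)+2R+1 .$$

This inequality also holds when $H\le R$. The events divide $[t_*,t]$ into at most $\mathcal N(t)$ such intervals. The second bound follows with $C_\eta=2R+1$. ∎

Combining the three theorems answers the question of Section II-B. For $j=1,2$, define

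$$\vartheta_j(\epsilon,p):=\frac{h_j(\epsilon,p)}{(p+1)\sqrt{8\epsilon/L}}.$$

**Corollary 7.** *(Optimal IETs).*

*(a) There are $\epsilon_0,c_1>0$, depending only on $M,L,c$, such that $c_1\le\vartheta_1(\epsilon,p)\le\vartheta_2(\epsilon,p)\le1$ whenever $\epsilon\le\epsilon_0$ and $p+1\le1/\epsilon$.*

*(b) $\lim_{\epsilon\to0}\vartheta_2(\epsilon,0)=1$.*

*(c) Both $\liminf_{\epsilon\to0}\vartheta_2(\epsilon,p)$ and $\limsup_{\epsilon\to0}\vartheta_2(\epsilon,p)$ tend to $2/\pi$ as $p\to\infty$.*

*Proof.* Theorem 6 with $\eta\to0$ gives $\vartheta_2\le1$. It also gives

$$\vartheta_2\le\sqrt{1+\eta}\,\Big(\frac2\pi(1+\eta)+\frac{C_\eta}{p+1}\Big).$$

Letting $p\to\infty$ and then $\eta\to0$ proves the upper bound in (c).

For the lower bound in (a), use Theorem 5 with $\mu=1$, $C\ge1$ and $\delta^2=\epsilon/(2C)$. Then $(p+1)\delta^2\le1$, so the ultimate bound is at most $\epsilon$.

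For the remaining lower bounds, fix a $(\kappa,K)$-fit and $\eta\in(0,1)$. Use Theorem 4 with $\delta^2=(1-\eta)\epsilon/(\kappa L)$. The right side of (8) is $(1-\eta)\epsilon+O(\epsilon^{3/2})$, which is at most $\epsilon$ for small $\epsilon$. Letting $\eta\to0$ gives

$$\liminf_{\epsilon\to0}\vartheta_2(\epsilon,p)\ge\frac1{\sqrt{8\kappa}}. \tag{12}$$

Proposition 1(a), with $n\to\infty$, now proves (b). Proposition 1(c) proves (c). ∎

**Remark 8.** *(Comparison with [1]).* In the notation of [1], the steady-state IET bound is $(1-\sigma)\mathscr V/(\alpha_e(\epsilon^2)L(\epsilon^2))$, at the Lyapunov level $\epsilon^2$. Evaluating the definitions at a purely longitudinal error of size $\sqrt2\epsilon$ gives $\mathscr V=O(\epsilon^2)$ and $L(\epsilon^2)\ge\sqrt2\epsilon$. The function $\alpha_e$ dominates the rate of change of the emulated input, which in general does not vanish with $\epsilon$. That guarantee is therefore $O(\epsilon)$, whereas Corollary 7 gives order $(p+1)\sqrt\epsilon$ from the first event onward. This compares guarantees, and not the observed behavior of the controller in [1].

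## V. AN EXAMPLE

We illustrate the results with $p=1$ and the ordinary least-squares fit. On $[-1,1]$ we have $\delta=1$, and the fitted slope is $\frac34\int(1-t^2)\hat u'(t)\,dt$. Hence $A(x)=\int_{-1}^1\mathcal K(x,t)\hat u'(t)\,dt$, where

$$\mathcal K(x,t):=\frac38(1-x^2)(1-t^2)-\frac12(1+\min\{x,t\})(1-\max\{x,t\}).$$

This kernel has zero integral in $t$. For $-1<t<x<1$, it is positive exactly when $t<1-4/(3(1+x))$, and the case $t>x$ is symmetric. Integrating its positive part gives

$$\int_{-1}^1|\mathcal K(x,t)|\,dt=\Phi(x)+\Phi(-x),\qquad\Phi(x):=\frac{(1-x)(1+3x)_+^3}{27(1+x)^2}.$$

The function $\Phi$ is nondecreasing up to $x_*=(\sqrt{13}-2)/3$ and decreasing afterwards. We bound the sum on three ranges:

- on $[0,1/6]$, by $\Phi(1/6)+\Phi(0)<0.12$;
- on $[1/6,1/3]$, by $\Phi(1/3)+\Phi(-1/6)<0.12$;
- on $[1/3,1]$, by $\Phi(x_*)<0.13$.

So we may take $\kappa=0.13$. By (12) and Theorem 6,

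$$0.98\le\liminf_{\epsilon\to0}\vartheta_2(\epsilon,1)\le\limsup_{\epsilon\to0}\vartheta_2(\epsilon,1)\le1 .$$

Thus, under (A1) and (A2) and as $\epsilon\to0$, a least-squares line fit in $\mathscr S_2$ gives a guaranteed IET within 2% of the best possible for $p=1$. That IET is almost twice the best possible with ZOH.

## VI. CONCLUSION

We showed that, for a disturbance-free unicycle and known references with bounded Lipschitz inputs, the best guaranteed IET has order $(p+1)\sqrt\epsilon$ when $\epsilon$ is small and $p+1\le1/\epsilon$. It is achieved from every initial pose with bounded inputs. For references with a minimum speed, the leading term as $\epsilon\to0$ is $\sqrt{8\epsilon/L}$ for ZOH. For large degrees it approaches $(2/\pi)(p+1)\sqrt{8\epsilon/L}$.

The exact constant for each fixed $p\ge1$, the exact constants without a minimum speed, and the optimal dependence on disturbances remain open. The controllers have not been tested in simulation or on hardware.
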